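\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cX}{\mathscr X}
\newcommand{\cF}{\mathscr F}
\newcommand{\Ind}[1]{\mathbf 1_{#1}}
\newcommand{\bnu}{\bar\nu}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{Optimal liquidation in target zone models\\ with singular penalties: an integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuman and Schied solved the liquidation problem of an investor who trades only at the reflecting barrier of a price process, for cost exponents $p\ge2$ and bounded penalties. For a conservative regular diffusion with instantaneous reflection, we determine the value for all $p>1$ and all nonnegative Borel penalties, and the unique optimal strategy whenever the value is finite. We then ask when it is finite. A necessary condition is that the running penalty is integrable and that the terminal penalty is integrable with a weight vanishing at the barrier. We prove that this condition is sufficient for all penalties if and only if an explicit integral, formed from the mean local time and the density of excursion lengths, converges. If the integral diverges and the mean local time satisfies a scaling condition, the value is finite only when not trading at all has finite cost. For reflected arithmetic or geometric Brownian motion this characterizes finiteness completely, with a transition at $p=3$.
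\end{abstract}

\section{Introduction}

A target zone is a range within which a monetary authority keeps an exchange rate. Since the work of Krugman~\cite{Krugman}, such rates have been described by reflected diffusions. An investor for whom the barrier is the best possible price may want to trade only when the rate sits there.

Large orders move prices against the trader. In the Almgren--Chriss model~\cite{AC,Almgren}, the resulting cost is the integral of the $p$-th power of the trading speed. Neuman and Schied~\cite{NS} adapted this model to trading at a barrier by measuring speed in local time. They added a running penalty $\phi$ and a terminal penalty $\varrho$ on the inventory, both depending on the price. Their main result, \cite[Theorem~2.2]{NS}, expresses the value and the optimal strategy through a superprocess with a point catalyst. It assumes that $p\ge2$, that $\phi$ is bounded, and that $\varrho$ is bounded and continuous. The first assumption excludes the empirical estimate $p\approx1.6$ of~\cite{ATHL}. The last one leaves open how strongly liquidation can be enforced when the investor does not know whether the barrier will be visited again.

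In this paper we remove these assumptions and study that question. Theorem~\ref{solution thm} solves the control problem for every $p>1$ and arbitrary Borel penalties with values in $[0,\infty]$. Our main result, Theorem~\ref{main thm}, concerns the finiteness of the value. If the price $S$ is an arithmetic or geometric Brownian motion reflected at $c$, it shows that a strategy of finite cost exists if and only if $E[\int_0^T\phi(S_t)\,dt]<\infty$ and
\begin{align*}
E\big[(|S_T-c|\wedge1)\,\varrho(S_T)\big]&<\infty\qquad\text{when }1<p<3,\\
E\big[\varrho(S_T)\big]&<\infty\qquad\text{when }p\ge3.
\end{align*}
For a general diffusion, the condition $p<3$ is replaced by an integral test. The test describes the first regime exactly, with no regularity assumption on scale or speed. For the second regime we use a scaling condition, and we show that it cannot be omitted.

For trading in calendar time, singular terminal penalties were treated by Schied~\cite{Schied} with superprocesses, and for all $p>1$ by Ankirchner, Jeanblanc and Kruse~\cite{AJK} and by Kruse and Popier~\cite{KP} with backward stochastic differential equations. There, trading is possible up to the horizon and full liquidation has finite cost, which is never the case here. Belak, Muhle-Karbe and Ou~\cite{BMO} study a target zone model with quadratic costs and trading at all price levels.

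The closest analytic result known to us is due to V\'eron~\cite{Veron}. He considers the heat equation on a half-line with absorbing boundary flux $u^q$, which corresponds to reflected Brownian motion and $q=p/(p-1)$. He solves it for integrable data and, if $q<2$, for finite measures. He also shows that the solutions with data $\ell\delta_0$ tend to infinity as $\ell\to\infty$ if $q\le3/2$, and to a finite limit if $3/2<q<2$ \cite[Theorem~3.5]{Veron}. The exponent $p=3$ is thus already present in his work. Similar thresholds occur for fractional Laplacians~\cite{CV,CVW} and stable superprocesses~\cite{Hughes}. Our contribution is the exact class of nonintegrable data that can be afforded, and the integral test for general diffusions, where self-similarity is not available.

The results are stated in Section~\ref{results sec} and proved in Section~\ref{proofs sec}.

\section{Statement of Results}\label{results sec}

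Let $I$ be an interval with left endpoint $c\in I$, and let $(\Omega,\cF,(\cF_t),(P_z),(S_t))$ be a conservative regular diffusion on $I$ that reflects instantaneously at $c$. The filtration satisfies the usual conditions, and $S$ is strong Markov with respect to it. The diffusion may be transient or have a second barrier. Trading at an upper barrier is covered by symmetry.

We write the generator as $\frac{d}{dm}\frac{d}{ds}$, where the scale function satisfies $s(c)=0$ and the speed measure satisfies $m(\{c\})=0$. Let $\pi_t(y,z)$ be the transition density with respect to $m$. The local time $L$ at $c$ is normalized by $E_z[L_t]=\int_0^t\pi_r(z,c)\,dr$. Any other normalization is obtained by rescaling $s$ and $m$. We put
$$k(t):=\pi_t(c,c),\qquad U(t):=E_c[L_t]=\int_0^tk(r)\,dr.$$
Let $H_y$ be the hitting time of $y$, let $H:=H_c$, and for $y>c$ let $f_y$ be the density of $H$ under $P_y$. Finally, $\nu$ denotes the L\'evy density of the inverse local time, that is, the density of the length of excursions from $c$.

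Fix $T>0$, $z\in I$ and $x_0\ne0$. The class $\cX$ of strategies consists of the progressively measurable $\xi$ with $\int_0^T|\xi_t|\,dL_t<\infty$ $P_z$-a.s. The inventory is $X^\xi_t=x_0+\int_0^t\xi_r\,dL_r$. As in~\cite{NS}, we minimize
\begin{equation}\label{cost}
J(\xi):=E_z\bigg[\int_0^T|\xi_t|^p\,dL_t+\int_0^T\phi(S_t)|X^\xi_t|^p\,dt+\varrho(S_T)|X^\xi_T|^p\bigg].
\end{equation}
Throughout, $p\in(1,\infty)$, the functions $\phi,\varrho:I\to[0,\infty]$ are Borel, and $0\cdot\infty=0$. We set
$$\beta:=\frac1{p-1},\qquad q:=1+\beta=\frac p{p-1}.$$

\subsection{Solution of the control problem}

For $p<2$ the function $x^{1+\beta}$ is not a branching mechanism. We therefore work with a Volterra equation, of the kind familiar from point-catalytic super-Brownian motion~\cite{DF}. Convolution on $(0,\infty)$ is denoted by $*$.

\begin{proposition}\label{Volterra prop}
For each bounded Borel function $G:(0,\infty)\to[0,\infty)$, the equation
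\begin{equation}\label{Volterra}
w+(p-1)\,k*w^q=k*G\qquad\text{on }(0,\infty)
\end{equation}
has a unique nonnegative Borel solution $w_G$. It is continuous with $w_G(0+)=0$, and $G\mapsto w_G$ is nondecreasing.
\end{proposition}

For any Borel function $G:(0,\infty)\to[0,\infty]$ we can thus define $w_G:=\sup_nw_{G\wedge n}$. The penalties enter through
\begin{align}
F(t)&:=\int_{I\setminus\{c\}}\big(f_y(t)\varrho(y)+P_y[H\le t]\,\phi(y)\big)\,m(dy),\label{F def}\\
g(t,z)&:=E_z\bigg[\int_0^{t\wedge H}\phi(S_r)\,dr+\varrho(S_t)\Ind{\{H>t\}}\bigg].\notag
\end{align}
For $t>0$ we let
\begin{equation}\label{u def}
u(t,z):=g(t,z)+E_z\big[w_F(t-H);\,H<t\big]\in[0,\infty],
\end{equation}
so that $u(t,c)=w_F(t)$.

For $p\ge2$, let $(Y,\mathbb P_\mu)$ be the catalytic superprocess of~\cite[Proposition~2.1]{NS}, whose construction is due to Dynkin~\cite{Dynkin}. By that proposition, for bounded $\phi$ and $\varrho$ the right-hand side of~\eqref{Laplace} below is the unique nonnegative solution $v$ of
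\begin{equation}\label{logLaplace}
v(t,z)=E_z\bigg[\varrho(S_t)+\int_0^t\phi(S_r)\,dr-\frac1\beta\int_0^tv(t-r,S_r)^{1+\beta}\,dL_r\bigg].
\end{equation}

\begin{theorem}\label{solution thm}
We have $\inf_{\xi\in\cX}J(\xi)=|x_0|^pu(T,z)$. If $u(T,z)<\infty$, then
$$\xi^*_t:=-X^*_t\,u(T-t,c)^\beta\Ind{\{u(T-t,c)<\infty\}},\quad\text{where}\quad X^*_t:=x_0\exp\Big(-\int_0^tu(T-r,c)^\beta\,dL_r\Big),$$
is the $dL_t\otimes P_z$-a.e.\ unique minimizer, and $X^{\xi^*}=X^*$. If $p\ge2$, then, whether or not it is finite,
\begin{equation}\label{Laplace}
u(t,z)=-\log\mathbb E_{\delta_z}\Big[\exp\Big(-\int_0^t\langle\phi,Y_r\rangle\,dr-\langle\varrho,Y_t\rangle\Big)\Big].
\end{equation}
\end{theorem}

\subsection{Finiteness of the value and an integral test}

We compare two conditions on the penalties:
\begin{align}
E_z\bigg[\int_0^T\phi(S_t)\,dt+\varrho(S_T)\bigg]&<\infty,\tag{I}\label{I}\\
E_z\bigg[\int_0^T\phi(S_t)\,dt+\big(s(S_T)\wedge1\big)\varrho(S_T)\bigg]&<\infty.\tag{W}\label{W}
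\end{align}
Condition~\eqref{I} says that the strategy $\xi=0$ has finite cost. The weighted condition~\eqref{W} allows a stronger singularity of $\varrho$ at the barrier. Let
$$\Gamma_p:=\int_0^1\Big(U(t)^{1-p}+\nu(t)^{1-1/p}\Big)\,dt.$$

\begin{theorem}\label{main thm}
The following statements hold.
\begin{enumerate}[\rm(a)]
\item Condition~\eqref{I} implies $u(T,z)<\infty$, and $u(T,z)<\infty$ implies~\eqref{W}.
\item If $\Gamma_p<\infty$, which is always the case for $p<2$, then $u(T,z)<\infty$ if and only if~\eqref{W} holds.
\item If $\Gamma_p=\infty$, there is a finite-valued $\varrho$ such that, with $\phi=0$, condition~\eqref{W} holds and $u(T,z)=\infty$ for all $T>0$ and $z\in I$.
\item Suppose that $\Gamma_p=\infty$ and that there are $\theta>1/p$, $t_0>0$ and $C<\infty$ with
\begin{equation}\label{scaling}
U(\lambda t)\le C\lambda^\theta U(t)\qquad\text{for }0<\lambda\le1,\ 0<t\le t_0.
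\end{equation}
Then $u(T,z)<\infty$ if and only if~\eqref{I} holds.
\end{enumerate}
\end{theorem}

By~(a), full liquidation cannot be imposed on any set of terminal prices of positive speed measure. For $p\ge2$, the theorem can also be read as a statement on when $\int_0^T\langle\phi,Y_t\rangle\,dt+\langle\varrho,Y_T\rangle$ is finite with positive probability. In the usual models one of (b) and (d) applies. We write $\asymp$ for two-sided bounds up to constants.

\begin{corollary}\label{cor}
The finiteness of $u(T,z)$ is characterized as follows.
\begin{enumerate}[\rm(a)]
\item Suppose that, as $t\downarrow0$, $U$ is comparable to a regularly varying function. Then $u(T,z)<\infty$ is equivalent to~\eqref{W} if $\Gamma_p<\infty$, and to~\eqref{I} if $\Gamma_p=\infty$.
\item Suppose that $m([c,y])\asymp s(y)^{1/\alpha-1}$ as $y\downarrow c$, where $0<\alpha<1$. Then $u(T,z)<\infty$ is equivalent to~\eqref{W} if $p<1+1/\alpha$, and to~\eqref{I} if $p\ge1+1/\alpha$.
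\end{enumerate}
\end{corollary}

If $S$ has drift $b(\cdot)$ and volatility $\sigma(\cdot)$, with $b$, $\sigma$ and $1/\sigma$ bounded near $c$, then $s(y)\asymp y-c\asymp m([c,y])$. So $\alpha=1/2$, and the transition occurs at $p=3$. This includes both models of~\cite[Section~2.2]{NS}. For example, with bounded $\phi$ and $\varrho(y)=(y-c)^{-\gamma}$, $\gamma>0$, the value is finite exactly for $\gamma<2$ when $p<3$, and exactly for $\gamma<1$ when $p\ge3$.

\begin{proposition}\label{example prop}
For each $p>2$ there are a diffusion with $\Gamma_p=\infty$ and a penalty $\varrho$ such that, with $\phi=0$, condition~\eqref{I} fails and $u(T,z)<\infty$. Hence~\eqref{scaling} cannot be omitted from Theorem~\ref{main thm}\,{\rm(d)}.
\end{proposition}

For such a diffusion the class of penalties with finite value lies strictly between those given by~\eqref{I} and~\eqref{W}. We do not describe this class explicitly when $\Gamma_p=\infty$ and~\eqref{scaling} fails.

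\section{Proofs}\label{proofs sec}

We use the following classical facts on linear diffusions. See~\cite[Sections~4.11 and~6.2]{IM}, \cite[Chapter~II]{BS} and~\cite{KS}; the recurrent case is surveyed in~\cite{SVY}. Let $\hat\pi$ be the transition density of $S$ killed at $H$.

\begin{enumerate}[(D1)]
\item The densities $\pi$ and $\hat\pi$ are symmetric, continuous and strictly positive, the latter on $I\setminus\{c\}$. On the diagonal they are nonincreasing in $t$ and integrable at $t=0$. For $y\ne z$ we have $\pi_t(y,z)=E_y[\pi_{t-H_z}(z,z);H_z<t]$, and the same formula holds for $\hat\pi$ if $y>z>c$. For $y>c$ we have $\pi_t(y,c)=(f_y*k)(t)$ and $\pi_t(y,y)=\hat\pi_t(y,y)+(f_y*f_y*k)(t)$.

\item The inverse local time is a driftless subordinator, killed at some rate $\kappa\ge0$. Its L\'evy density $\nu$ is strictly positive and completely monotone. The tail $\bnu(t):=\kappa+\int_t^\infty\nu(r)\,dr$ satisfies $k*\bnu=1$.

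\item The function $f_y(t)/s(y)$ extends to a continuous, strictly positive function on $(0,\infty)\times I$, with value $\nu(t)$ at $y=c$. Moreover, $\hat\pi_t(z,y)/s(y)\to f_z(t)$ as $y\downarrow c$.

\item The density $f_y$ vanishes at $0+$ and is unimodal~\cite{Roesler}. Being also continuous and positive, it is bounded, and $f_y(t)\le C_{y,T}f_y(t')$ for $0<t\le t'\le T$.

\item We have $E_c[L_{H_y}]=s(y)$, and $E_x[H_y]\le s(y)m([c,y])$ for $x\le y$. The excursions that reach $y$ have It\^o measure $1/s(y)$, so their Markov property at $H_y$ gives $P_y[H>t]\le s(y)\bnu(t)$.
\end{enumerate}

The joint continuity in (D3) can be read off from the expansions $\nu(t)=\int e^{-\lambda t}\Sigma(d\lambda)$ and $f_y(t)=\int e^{-\lambda t}\psi_\lambda(y)\Sigma(d\lambda)$ of~\cite{KS}. Indeed, the Dirichlet eigenfunctions satisfy $\psi_\lambda(y)/s(y)\to1$ as $y\downarrow c$ and $|\psi_\lambda(y)|\le s(y)\exp\big(2\sqrt{\lambda s(y)m([c,y])}\big)$.

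By (D1), $U$ is concave. Integrating $k*\bnu=1$ over $[0,t]$ and over $[0,2t]$ gives
\begin{equation}\label{U nu}
t\le U(t)\int_0^t\bnu(r)\,dr\le2t.
\end{equation}
Since $\int_0^t\bnu(r)\,dr\ge t^2\nu(t)/2$, it follows that
\begin{equation}\label{nu bound}
t\,\nu(t)^{1/q}\le4\big(t\,U(t)^{1-p}\big)^{1/p}.
\end{equation}
In particular,
\begin{equation}\label{power test}
\Gamma_p<\infty\quad\text{if}\quad t\,U(t)^{1-p}=O(t^\eps)\text{ as }t\downarrow0\text{ for some }\eps>0.
\end{equation}
Call a function on $(0,\infty)$ \emph{tame} if it is integrable near $0$ and bounded on compact subsets of $(0,\infty)$. The convolution of two tame functions is finite and continuous on $(0,\infty)$. The letter $C$ denotes constants that may change from line to line.

By homogeneity we take $x_0=1$. Let $\cX_0$ be the set of $\xi\in\cX$ with $\xi\le0$ and $X^\xi\ge0$. As in~\cite[Lemma~3.1]{NS}, it suffices to minimize over $\cX_0$. Indeed, for $\xi\in\cX$ the process $\wt X:=(1-\int_0^\cdot\xi^-\,dL)^+$ is the inventory of $\wt\xi:=-\xi^-\Ind{\{\wt X>0\}}$, and $|\wt\xi|\le|\xi|$ and $\wt X\le|X^\xi|$. For $\xi\in\cX_0$ and Borel $G\ge0$, put
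$$J_G(\xi):=E_z\bigg[\int_0^T\big(|\xi_t|^p+G(T-t)(X^\xi_t)^p\big)\,dL_t\bigg].$$
We also let $h(t,z):=E_z[\int_0^t\phi(S_r)\,dr+\varrho(S_t)]$. By (D1) and the strong Markov property,
\begin{equation}\label{h eq}
h(t,c)=(k*F)(t),\qquad h(t,z)=g(t,z)+E_z[h(t-H,c);\,H<t].
\end{equation}

\begin{lemma}\label{reduction lemma}
Let $\xi\in\cX_0$ and $Z:=(X^\xi)^p$. If $G$ is a Borel function such that $k*|G|$ is bounded on $(0,T]$, then
\begin{equation}\label{parts}
E_z\bigg[\int_0^TZ_tG(T-t)\,dL_t\bigg]=E_z\big[(k*G)(T-H);H<T\big]+E_z\bigg[\int_0^T(k*G)(T-t)\,dZ_t\bigg].
\end{equation}
Moreover, $J(\xi)=g(T,z)+J_F(\xi)$.
\end{lemma}

\begin{proof}
Let $R_t:=\int_t^TG(T-r)\,dL_r$. By Fubini's theorem, the left-hand side of~\eqref{parts} equals $E_z[R_0+\int_0^TR_t\,dZ_t]$. Since $Z$ is continuous, adapted, monotone and bounded, $R$ may be replaced by its optional projection. By the strong Markov property, this projection equals $(k*G)(T-t)$ on $\{S_t=c\}$, which carries $dZ_t$. The strong Markov property at $H$ identifies $E_z[R_0]$, and~\eqref{parts} follows.

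For bounded $\phi$ and $\varrho$, the same argument gives
$$E_z\bigg[\int_0^T\phi(S_t)Z_t\,dt+\varrho(S_T)Z_T\bigg]=h(T,z)+E_z\bigg[\int_0^Th(T-t,c)\,dZ_t\bigg].$$
By~\eqref{h eq} and~\eqref{parts}, this equals $g(T,z)+E_z[\int_0^TZ_tF(T-t)\,dL_t]$. Monotone convergence extends the resulting identity to all $\phi$ and $\varrho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Volterra prop}]
It suffices to work on $(0,T]$. Let $K$ be a bound for $k*G$ on this interval, and let $\psi(x):=(p-1)(x^+\wedge K)^q$. For large $\lambda$, the map $w\mapsto k*(G-\psi(w))$ is a contraction in the norm $\sup_te^{-\lambda t}|w(t)|$. Every nonnegative solution of~\eqref{Volterra} is bounded by $K$ and is therefore its fixed point. This proves uniqueness, using only the boundedness of $k*G$.

The fixed point $w$ is continuous, with $w(0):=w(0+)=0$ and $w\le K$. To see that $w\ge0$, fix $t$ and let
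$$\tau:=t\wedge\inf\{r\le t\mid S_r=c,\ w(t-r)\ge0\}.$$
For $dL$-a.e.\ $r<\tau$ we have $\psi(w(t-r))=0$. Hence, by the strong Markov property,
$$w(t)=E_c\bigg[\int_0^\tau G(t-r)\,dL_r\bigg]+E_c[w(t-\tau);\,\tau<t]\ge0.$$
Thus $w$ solves~\eqref{Volterra}.

We next use the verification argument of~\cite{Schied,NS}. Let $\xi\in\cX_0$ and $X:=X^\xi$. Applying~\eqref{parts} to $G-(p-1)w^q$ yields
\begin{equation}\label{verification}
J_G(\xi)=E_z[w(T-H);H<T]+E_z\bigg[\int_0^T\Phi\big(|\xi_t|,w(T-t)^\beta X_t\big)\,dL_t\bigg],
\end{equation}
where $\Phi(x,y):=x^p-pxy^{p-1}+(p-1)y^p$. By Young's inequality $\Phi\ge0$, and the last term vanishes for $X_t=\exp(-\int_0^tw(T-r)^\beta dL_r)$. Taking $z=c$, we get $w_G(T)=\min_{\cX_0}J_G$, which is nondecreasing in $G$.
\end{proof}

We record some consequences for general $G$. The value $w_G(t)$ is nondecreasing in $G$, depends only on the restriction of $G$ to $(0,t]$, and is at most $(k*G)(t)$. By monotone convergence $w_G$ satisfies~\eqref{Volterra}. It is the only nonnegative solution if $k*G$ is bounded on bounded intervals. Finally,
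\begin{equation}\label{monotone}
G_j\uparrow G\quad\text{implies}\quad w_{G_j}\uparrow w_G.
\end{equation}
Indeed, $\sup_jw_{G_j\wedge n}$ solves the equation with source $G\wedge n$, and the suprema over $j$ and $n$ commute.

\begin{proof}[Proof of Theorem~\ref{solution thm}]
We argue by truncation, as in~\cite{Schied,AJK,KP}. Let $w:=w_F$ and $V:=E_z[w(T-H);H<T]$. Since $J_F\ge J_{F\wedge n}$, identity~\eqref{verification} gives $J_F\ge V$ on $\cX_0$. By Lemma~\ref{reduction lemma}, $\inf J\ge u(T,z)$.

Suppose that $u(T,z)<\infty$. Let $\xi^n$ be the minimizer of $J_{F\wedge n}$ found above, and let $X^n$ be its inventory. Then $X^n\downarrow X^*$ and $J_{F\wedge n}(\xi^n)\le V$. By Fatou's lemma, $N:=\liminf_n\int_0^T|\xi^n_t|^p\,dL_t$ is a.s.\ finite. H\"older's inequality gives
$$|X^*_t-X^*_r|\le N^{1/p}|L_t-L_r|^{1/q},\qquad r,t\in[0,T].$$
So $X^*$ is continuous and cannot jump to zero. Before its first zero the chain rule gives $dX^*=\xi^*dL$, and afterwards $X^*$ and $\xi^*$ vanish. Hence $\xi^*\in\cX_0$ and $X^{\xi^*}=X^*$. We have $\liminf_n|\xi^n_t|\ge|\xi^*_t|$ and $X^n\ge X^*$, so Fatou's lemma yields $J_F(\xi^*)\le V$. Thus $\xi^*$ is optimal. It is unique because $J$ is convex and its first term is strictly convex on $L^p(dL\otimes P_z)$.

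If $\phi$ and $\varrho$ are bounded, then $w=h(\cdot,c)-(p-1)k*w^q$. Inserting this into~\eqref{u def} and using~\eqref{h eq} shows that $u$ solves~\eqref{logLaplace}. This proves~\eqref{Laplace} for bounded penalties. The general case follows from~\eqref{monotone} by truncating $\phi$ and $\varrho$.
\end{proof}

Two lemmas will be used throughout the proof of Theorem~\ref{main thm}. The first restarts the Volterra equation at a positive time.

\begin{lemma}\label{restart lemma}
Let $w=w_G$ and $t_1>0$. Then $w(t_1+t)=w_{\wt G}(t)$ for all $t>0$, where
$$\wt G(t):=G(t_1+t)+\int_0^{t_1}\nu(t_1+t-r)w(r)\,dr.$$
\end{lemma}

\begin{proof}
By~\eqref{monotone} we may assume that $G$ is bounded. Convolving~\eqref{Volterra} with $\bnu$ gives
\begin{equation}\label{differential}
(\bnu*w)(t)=\int_0^t\big(G(r)-(p-1)w(r)^q\big)\,dr.
\end{equation}
Subtract this identity at $t_1$ from the one at $t_1+t$. With $\wt w:=w(t_1+\cdot)$, the result is $\bnu*\wt w=1*(\wt G-(p-1)\wt w^q)$. Convolving with $k$ and differentiating, we get $\wt w=k*(\wt G-(p-1)\wt w^q)$ almost everywhere. Since $\wt G\le C(1+\bnu)$, the function $\wt G$ is tame and $k*\wt G\le C(1+U)$. Hence the equation holds for all $t>0$, and uniqueness gives the claim.
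\end{proof}

\begin{lemma}\label{constant lemma}
For a constant $\gamma\in[0,\infty]$ and $t>0$,
\begin{equation}\label{constant}
\gamma^{1/q}\le p\,w_\gamma(t)+U(t)^{1-p}.
\end{equation}
Moreover, if $u(T,z)<\infty$, then $w_F$ is integrable near $0$.
\end{lemma}

\begin{proof}
We may assume $\gamma<\infty$. The function $w:=w_\gamma$ is nondecreasing, since $w(T)=\min J_\gamma$ for $z=c$ and shortening the horizon lowers $J_\gamma$. So~\eqref{Volterra} and Young's inequality give
$$\gamma\le w/U+(p-1)w^q\le p\,w^q+U^{-p},$$
which implies~\eqref{constant}.

If $w_F$ is not integrable near $0$, then $\wt F\equiv\infty$ in Lemma~\ref{restart lemma} for every $t_1$. By~\eqref{constant}, $w_F\equiv\infty$, and so $u\equiv\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main thm}\,{\rm(a)}]
Condition~\eqref{I} means $J(0)<\infty$, which gives the first claim. Now suppose that $u(T,z)<\infty$. Let $a:=z$ if $z>c$, and let $a\in I\setminus\{c\}$ be arbitrary if $z=c$.

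For each $t>0$, the functions $f_y(t)/s(y)$ and $P_y[H\le t]$ are bounded away from zero for $y\in(c,a]$. Hence $\int_{(c,a]}(\phi+s\varrho)\,dm<\infty$, for otherwise $F\equiv\infty$ and $u\equiv\infty$ by~\eqref{constant}. By (D1), $\pi_T(z,\cdot)$ and $\int_0^T\pi_t(z,\cdot)\,dt$ are bounded on $[c,a]$. So this interval makes a finite contribution to~\eqref{W}. As $u$ is monotone in the penalties, we may now assume that $\phi=\varrho=0$ on $[c,a]$. It remains to show that $h(T,z)<\infty$.

\medskip\noindent{\bf Case 1: $z>c$.} By (D1) and (D4), for $t\le T$,
$$\pi_t(z,z)\le\hat\pi_t(z,z)+\|f_z\|_\infty U(T)\le C\hat\pi_t(z,z),$$
because $\hat\pi_t(z,z)\ge\hat\pi_T(z,z)>0$. The first passage formulas in (D1) then give $\pi_t(z,y)\le C\hat\pi_t(z,y)$ for $y>z$ and $t\le T$. Therefore $h(T,z)\le Cg(T,z)<\infty$.

\medskip\noindent{\bf Case 2: $z=c$.} For $y>a$, the density $f_y$ is the convolution of $f_a$ with the law of $H_a$ under $P_y$. So (D4), applied to $f_a$, gives $F(t)\le CF(t')$ for $t\le t'\le T$. The nondecreasing function $\bar F(t):=\sup_{r\le t}F(r)$ thus satisfies $F\le\bar F\le CF$ on $(0,T]$. It is finite for $t<T$. Otherwise $F=\infty$ on some interval $[t,T]$, and Lemmas~\ref{restart lemma} and~\ref{constant lemma} would give $w_F(T)=\infty$.

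Let $A_t:=\int_0^t\bar F(T-r)\,dL_r$. Since $J_F(\xi^*)<\infty$ and $X^*$ is continuous with $X^*_0=1$, the process $A$ is a.s.\ finite for small $t$, and hence $A_T<\infty$ a.s. We conclude by an iteration of Khas'minskii's type. Choose $M>0$ with $P_c[A_T>M]\le1/2$. When $A$ first exceeds $jM$, the diffusion is at $c$. As $\bar F$ is nondecreasing, the remaining increment of $A$ is at most $A_T$ evaluated on the shifted path. The strong Markov property gives $P_c[A_T>jM]\le2^{-j}$ for all $j$. Thus $h(T,c)=(k*F)(T)\le E_c[A_T]<\infty$.
\end{proof}

The upper bound uses the test function method, in the spirit of Baras and Pierre~\cite{BP}.

\begin{lemma}\label{test lemma}
Let $\eta$ be nondecreasing and absolutely continuous on $[0,\infty)$, strictly positive on $(0,\infty)$ and constant on $[1,\infty)$, with $\eta(0)=0$. Let $B(t):=\int_t^\infty\bnu(r-t)\eta'(r)\,dr$, and assume that
\begin{equation}\label{energy}
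\int_0^1(1+B)^p\eta^{1-p}\,dt<\infty.
\end{equation}
Suppose that $\phi=0$, that $\varrho$ vanishes outside some $[c,a]\subset I$, and that
\begin{equation}\label{rho eta}
\int\big(s(y)+E_y[\eta(H\wedge1)]\big)\varrho(y)\,m(dy)<\infty.
\end{equation}
Then $u(T,z)<\infty$ for all $T>0$ and $z\in I$.
\end{lemma}

\begin{proof}
By~\eqref{rho eta}, $\int_0^\infty F\eta\,dt<\infty$. Fix $R\ge1$ and let $w_n:=w_{F\wedge n}$. Let $\eta_R$ be equal to $\eta$ on $[0,R]$, affine on $[R,R+1]$, and zero on $[R+1,\infty)$. Then $\eta_R'\le\eta'$, and~\eqref{differential} gives
$$\int_0^\infty\big((p-1)w_n^q-F\wedge n\big)\eta_R\,dt=\int_0^\infty(\bnu*w_n)\eta_R'\,dt\le\int_0^1(\bnu*w_n)\eta'\,dt=\int_0^Rw_nB\,dt<\infty.$$
By Young's inequality, $w_n(1+B)\le(p-1)w_n^q\eta+p^{-p}(1+B)^p\eta^{1-p}$. We integrate over $[0,R]$, cancel $\int_0^Rw_nB\,dt$ and let $n\to\infty$ to get
$$\int_0^Rw_F\,dt\le\int_0^\infty F\eta\,dt+\int_0^R(1+B)^p\eta^{1-p}\,dt<\infty.$$

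If $z>c$, then (D3) and (D4) give
$$u(T,z)\le C\int s\varrho\,dm+\|f_z\|_\infty\int_0^Tw_F\,dt<\infty.$$
For $z=c$, choose $t_1\in(0,T)$ with $(\bnu*w_F)(t_1)<\infty$; almost every $t_1$ will do. By (D3), $F$ is bounded on compact subsets of $(0,\infty)$. Hence the function $\wt F$ of Lemma~\ref{restart lemma} is tame, and $u(T,c)=w_{\wt F}(T-t_1)\le(k*\wt F)(T-t_1)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main thm}\,{\rm(b)}]
By concavity $U(t)\ge tU(1)$ on $[0,1]$, so~\eqref{power test} gives $\Gamma_p<\infty$ for $p<2$.

Now assume $\Gamma_p<\infty$ and~\eqref{W}, and fix $a\in I\setminus\{c\}$. For strategies in $\cX_0$, the penalties $\phi$ and $\varrho\Ind{I\setminus[c,a]}$ contribute a finite amount to~\eqref{cost}. So we may assume that they vanish. By~\eqref{W} and (D1), $\int s\varrho\,dm<\infty$. For $0<t\le1$ put
$$\zeta(t):=\min\big\{U(t),\,\nu(t/2)^{-1/p}\big\},\qquad\eta(t):=\frac1t\int_0^t\zeta(r)\,dr,$$
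and let $\eta(0):=0$ and $\eta(t):=\eta(1)$ for $t>1$. Since $\zeta$ is continuous and nondecreasing with $\zeta(0+)=0$, the function $\eta$ is absolutely continuous, and
$$\tfrac12\zeta(t/2)\le\eta(t)\le\zeta(t),\qquad0\le\eta'(t)\le U(t)/t\qquad\text{for }0<t<1.$$
Therefore $\Gamma_p<\infty$ implies that $\int_0^1\eta^{1-p}\,dt<\infty$ and that
$$B_0:=\int_0^1\bnu(r/2)\eta'(r)\,dr=\bnu(1/2)\eta(1)+\frac12\int_0^1\nu(r/2)\eta(r)\,dr<\infty.$$
Split the integral defining $B(t)$ at $r=2t$. As $U(r)/r$ is nonincreasing, \eqref{U nu} gives
$$B(t)\le\frac{U(t)}t\int_0^t\bnu(r)\,dr+B_0\le2+B_0.$$
This proves~\eqref{energy}. By (D5),
$$E_y[\eta(H\wedge1)]=\int_0^1\eta'(t)P_y[H>t]\,dt\le B_0\,s(y),$$
which proves~\eqref{rho eta}. Lemma~\ref{test lemma} now gives $u(T,z)<\infty$. The converse is part~(a).
\end{proof}

For part~(c) we need a condition on $G$ that is forced by the integrability of $w_G$. Inequality~\eqref{concave} below is a standard tool for Volterra equations; see~\cite{GLS,VZ}.

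\begin{lemma}\label{necessary lemma}
If $w_G$ is integrable near $0$, then so is $G^{1/q}$. If in addition $p=2$, then so is $\min\{t^{1/2}G(t),\,\bnu(t)\log(1/t)\}$.
\end{lemma}

\begin{proof}
Let $\Psi(x):=\int_0^x(1+y)^{-\beta}dy$ and $\Lambda(x):=\Psi(x)-x\Psi'(x)\ge0$. For a nonnegative $C^1$ function $v$ with $v(0)=0$, Fubini's theorem gives
$$(\bnu*v)'(t)=\bnu(t)v(t)+\int_0^t\big(v(t)-v(t-r)\big)\nu(r)\,dr.$$
Applying this to $v$ and to $\Psi(v)$, and using the concavity of $\Psi$, we obtain
\begin{equation}\label{concave}
\Psi'(v)\,(\bnu*v)'+\bnu\,\Lambda(v)\le(\bnu*\Psi(v))'.
\end{equation}
Let $G$ be bounded and $w:=w_G$. Take $v:=j_n*w$ with $j_n:=n\Ind{[0,1/n]}$. By~\eqref{differential}, $(\bnu*v)'=j_n*(G-(p-1)w^q)$. We integrate~\eqref{concave} over $[0,\eps]$ and let $n\to\infty$. Since $\Psi(x)\le x$ and $x^q\Psi'(x)\le x$, this yields
\begin{equation}\label{entropy}
\int_0^\eps\Big(\frac G{(1+w)^\beta}+\bnu\,\Lambda(w)\Big)dt\le(p-1)\int_0^\eps w\,dt+(\bnu*w)(\eps).
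\end{equation}

For general $G$ as in the statement, choose $\eps\in(0,1)$ for which the right-hand side is finite. Then~\eqref{entropy} remains true by truncation and Fatou's lemma. The first claim follows from H\"older's inequality, since
$$G^{1/q}=\big(G(1+w)^{-\beta}\big)^{1/q}(1+w)^{1/p}.$$
If $p=2$, then $\Lambda(x)\ge\log(1+x)-1$. Where $1+w(t)\le t^{-1/2}$ we have $t^{1/2}G\le G/(1+w)$, and elsewhere we have $\bnu\log(1/t)\le2\bnu\,(\Lambda(w)+1)$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main thm}\,{\rm(c)}]
We first choose a function $\Theta(t,x)$, continuous and nondecreasing in $x\ge0$, with two properties:
\begin{enumerate}[(i)]
\item $\Theta(t,G(t))$ is integrable near $0$ whenever $w_G$ is;
\item $\Theta(t,\lambda\nu(t))$ is not integrable near $0$ for any $\lambda\in(0,1]$.
\end{enumerate}
If $\int_0^1\nu^{1/q}dt=\infty$, then $\Theta(t,x):=x^{1/q}$ works by Lemma~\ref{necessary lemma}.

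Otherwise $D:=\int_0^1\nu^{1/q}dt<\infty$ and $\int_0^1U^{1-p}dt=\infty$. We claim that then $p=2$. We know that $p\ge2$. If $p>2$, then~\eqref{U nu} and the two Hardy inequalities in $L^{p-1}$ give
$$\int_0^1U^{1-p}dt\le C\int_0^1\bnu^{p-1}dt\le C+C\int_0^1(t\nu(t))^{p-1}dt.$$
This is finite, because $(t\nu)^{p-1}=(t\nu^{1/q})^{p-1}\nu^{1/q}$ and $t\nu(t)^{1/q}\le D$. So $p=2$. By~\eqref{U nu} and Fubini's theorem,
$$\infty=\int_0^1\frac{dt}{U(t)}\le\int_0^1\bnu(t)\log\frac1t\,dt=\bnu(1)+\int_0^1t\nu(t)\Big(1+\log\frac1t\Big)dt.$$
Take $\Theta(t,x):=\min\{t^{1/2}x,\bnu(t)\log(1/t)\}$ for $t<1$. Property~(i) is Lemma~\ref{necessary lemma}. Since $\bnu(t)\ge t\nu(2t)$ and $t^{-1/2}\ge\log(1/t)$, we have $\Theta(t,\lambda\nu(t))\ge\lambda t\nu(2t)\log(1/t)$, which gives~(ii).

For $y>c$, let $\varrho_y:=\Ind{(c,y]}/\int_{(c,y]}s\,dm$, and let $F_y$ be the corresponding function~\eqref{F def} with $\phi=0$. By (D3), $F_y\to\nu$ pointwise as $y\downarrow c$. By~(ii) and Fatou's lemma, there are $y_n\downarrow c$ with
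$$\int_0^{1/n}\Theta\big(t,2^{-n}F_{y_n}(t)\big)\,dt\ge n.$$
Let $\varrho:=\sum_{n\ge1}2^{-n}\varrho_{y_n}$. This function is finite, vanishes outside $(c,y_1]$, and has $\int s\varrho\,dm=1$. So~\eqref{W} holds for all $T$ and $z$. As $F\ge2^{-n}F_{y_n}$ for all $n$, the function $\Theta(t,F(t))$ is not integrable near $0$. By~(i) and Lemma~\ref{constant lemma}, $u\equiv\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main thm}\,{\rm(d)}]
Assume that~\eqref{scaling} holds, that $u(T,z)<\infty$, and that~\eqref{I} fails. We show that $\Gamma_p<\infty$.

By~(a), condition~\eqref{W} holds, so $\int_{(c,a]}\varrho\,dm=\infty$ for $a\in I\setminus\{c\}$. Hence
\begin{equation}\label{F infinite}
\int_0^\eps F\,dt\ge P_a[H\le\eps]\int_{(c,a]}\varrho\,dm=\infty\qquad\text{for all }\eps>0.
\end{equation}
Let $w:=w_F$ and $W(t):=\int_0^tw\,dr$. By Lemma~\ref{constant lemma} we may decrease $t_0$ so that $W(t_0)<\infty$. By~\eqref{scaling}, there is $\delta\in(0,1/2]$ with $U(\delta t)\le U(t)/2$ for $t\le t_0$. Put $\Delta(t):=W(t)-W(\delta t)$. Below, $t\le t_0$ and the constants do not depend on $t$.

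\medskip\noindent{\bf Step 1.} We compare $F$ with approximate point masses; cf.~\cite{Veron,CV}. From $k(r)\le U(r)/r$, \eqref{scaling} and $(1-\theta)q<1$ we get
$$K(t):=\int_0^tk^q\,dr\le Ct^{1-q}U(t)^q.$$
Let $A>0$ and $0<\eps<\delta t$. By~\eqref{F infinite}, there is a bounded $G$ with $0\le G\le F\Ind{(0,\eps)}$ and $\int G\,dr=A$. Then
$$w\ge w_G\ge k*G-(p-1)\,k*(k*G)^q.$$
Integrating over $[\delta t,t]$ and using Young's convolution inequality, we find
$$\Delta(t)\ge A\big(U(t-\eps)-U(\delta t)\big)-(p-1)U(t)A^qK(t).$$
Letting $\eps\downarrow0$ and maximizing over $A$ gives $\Delta(t)\ge(2p)^{-p}U(t)K(t)^{1-p}$. Therefore
\begin{equation}\label{step1}
t\,U(t)^{1-p}\le C\Delta(t).
\end{equation}

\medskip\noindent{\bf Step 2.} Apply Lemma~\ref{restart lemma} with $t_1=\delta t$. On $(0,t/2]$ we have $\wt F\ge\nu(t)W(\delta t)$, so~\eqref{constant} gives
$$\nu(t)^{1/q}W(\delta t)^{1/q}\le p\,w(\delta t+r)+U(r)^{1-p},\qquad0<r\le t/2.$$
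We integrate over $r\in[t/4,t/2]$ and use $U(t/4)\ge U(t)/4$ and~\eqref{step1}. This yields
$$t\,\nu(t)^{1/q}W(\delta t)^{1/q}\le C\Delta(t).$$
By~\eqref{nu bound} and~\eqref{step1}, also $t\nu(t)^{1/q}\Delta(t)^{1/q}\le C\Delta(t)$. Since $W(t)^{1/q}\le W(\delta t)^{1/q}+\Delta(t)^{1/q}$, adding the two estimates gives
\begin{equation}\label{step2}
t\,\nu(t)^{1/q}\le C\Delta(t)W(t)^{-1/q}\le C\big(W(t)^{1/p}-W(\delta t)^{1/p}\big).
\end{equation}

Along $t=\delta^nt_0$, the right-hand sides of~\eqref{step1} and~\eqref{step2} telescope and have finite sums. As $U^{1-p}$ and $\nu^{1/q}$ are nonincreasing, it follows that $\Gamma_p<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Let $\alpha$ be the index of regular variation. If $\Gamma_p=\infty$, then~\eqref{power test} forces $\alpha\ge1/(p-1)>1/p$. Potter's bounds then give~\eqref{scaling}. So one of parts (b) and (d) of Theorem~\ref{main thm} applies.

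(b) Let $t_y:=s(y)m([c,y])$. For every diffusion in our class,
\begin{equation}\label{Kac}
s(y)/4\le U(t_y)\le2s(y).
\end{equation}
We recall the argument for this well-known estimate. By (D5), $U(t)\le s(y)+E_x[L_t]$ for $x\le y$. Averaging over $x\in[c,y]$ with respect to $m$ and using $\int E_x[L_t]\,m(dx)=t$ gives the upper bound. By (D5) and the Markov property, $P_c[H_y>2jt_y]\le2^{-j}$ for $j\ge0$. Hence $s(y)=E_c[L_{H_y}]\le2U(2t_y)\le4U(t_y)$.

Under the assumption of~(b), \eqref{Kac} and concavity give $U(t)\asymp t^\alpha$. So $\Gamma_p<\infty$ if $\alpha(p-1)<1$, by~\eqref{power test}, and $\int_0^1U^{1-p}dt=\infty$ otherwise. Now apply~(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{example prop}]
Take $I=[0,\infty)$ and $s(y)=y$. Let $y\mapsto m([0,y])$ be continuous and strictly increasing, equal to $y^{p-2}$ along one sequence tending to $0$ and to $y^{p-1}$ along another. By~\eqref{Kac}, the first sequence shows that $tU(t)^{1-p}$ does not tend to $0$, so $\Gamma_p=\infty$. The second provides times $\tau_n\in(0,1]$ with $\tau_n\le CU(\tau_n)^p$ and $\tau_{n+1}\le2^{-p}\tau_n$. Let
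$$\eta(t):=\sum_{n\ge1}2^{-n}\min\{1,t/\tau_n\}.$$
By~\eqref{U nu}, the function $B$ of Lemma~\ref{test lemma} satisfies $B\le\sum_n2^{1-n}U(\tau_n)^{-1}\Ind{(0,\tau_n)}$. Since $\eta\ge2^{-j}$ on $[\tau_{j+1},\infty)$,
$$\int_0^{\tau_n}\eta^{1-p}dt\le\sum_{j\ge n}\tau_j2^{j(p-1)}\le2\tau_n2^{n(p-1)}.$$
Minkowski's inequality gives $(\int_0^1B^p\eta^{1-p}dt)^{1/p}\le C\sum_n2^{-n/p}<\infty$, so~\eqref{energy} holds.

By (D5) and dominated convergence, $E_y[\eta(H\wedge1)]\to0$ as $y\downarrow0$. Choose $y_n\downarrow0$ such that $s(y)+E_y[\eta(H\wedge1)]\le2^{-n}$ for $y\le y_n$, and let
$$\varrho:=\sum_{n\ge1}\frac{\Ind{(0,y_n]}}{m((0,y_n])}.$$
Then~\eqref{rho eta} holds, so $u(T,z)<\infty$ by Lemma~\ref{test lemma}. On the other hand $\int\varrho\,dm=\infty$, so~\eqref{I} fails by (D1).
\end{proof}

\end{document}
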